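# On the existence of limit points of the conditional gradient method for unbounded multiobjective optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiobjective conditional gradient method is well defined on an unbounded closed convex region when all gradients lie in the interior of the dual of the recession cone, and its limit points are then Pareto critical. We determine the regions on which limit points must exist. With the adaptive step size, they are exactly the sums of a compact convex set and a closed convex cone. On every other region there is a smooth, bounded, solvable problem whose iterates go to infinity while the gap stays away from zero. We also characterize the regions on which Pareto critical points must exist and, for polyhedral recession cones, those on which approximately critical points must exist.

## 1. Introduction

In multiobjective optimization several criteria are to be made small at once. As they usually conflict, one looks for points that admit no common improvement. We study the problem
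$$\min\ F(x)\quad\text{s.t.}\quad x\in\Omega,\tag{1}$$
where $F=(F_1,\dots,F_m)$ is continuously differentiable and $\Omega\subset\mathbb R^n$ is closed and convex.

Assunção, Ferreira and Prudente [1] extended the conditional gradient (Frank–Wolfe) method to (1) for compact $\Omega$. On an unbounded region its subproblem may be unsolvable. Ferreira and Sosa [2] for $m=1$, and Chen, Zhao, Tang and Yang [3] for general $m$, overcame this by assumption (A1) below, which places all gradients in the interior of the dual of the recession cone $K$. Other approaches to unbounded regions [4, 5] treat convex objectives and modify the subproblem. On compact regions the iterates may fail to converge [6], but they always have limit points.

For nonconvex objectives, [2] and [3] prove that limit points are critical. They do not show that a limit point exists, or that the gap $|\theta(x^k)|$ ever falls below a given tolerance. We ask on which regions (A1) guarantees this, and on which it guarantees that there is anything to find. Let
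$$M=\{x\in\Omega:\ (x-K)\cap\Omega=\{x\}\}$$
be the set of $K$-minimal points. Our results are the following.

- Limit points always exist if and only if $M$ is bounded, that is, $\Omega$ is *Motzkin decomposable* [7]. The same condition decides whether the gap always becomes small (Theorem 4.1).
- Pareto critical points exist for all continuously differentiable objectives satisfying (A1) if and only if $M$ contains no path to infinity. Local Pareto solutions then exist as well (Theorem 5.1). This condition is strictly weaker than boundedness of $M$.
- If $K$ is polyhedral, points of arbitrarily small gap exist for all such objectives that are bounded below if and only if every functional in the dual cone of $K$ is bounded below on $\Omega$ (Theorem 5.2).

Existence theorems such as those of [8] impose asymptotic conditions on the individual objective. Beyond (A1), the conditions above concern the region and are also necessary.

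Section 2 collects notation and auxiliary facts, and Section 3 recalls the algorithm. Section 4 proves the first result, Section 5 proves the other two, and Section 6 gives examples.

## 2. Preliminaries

Write $\langle m\rangle=\{1,\dots,m\}$ and let $\mathbb B$ be the closed unit ball. Let $K=\Omega^\infty$ be the recession cone, $K^*$ its dual cone, and
$$Q=\operatorname{int}K^*=\{g:\ \langle g,d\rangle>0\ \text{ for all } d\in K\setminus\{0\}\}.$$
Note that $K^*+Q\subset Q$. Throughout, $\Omega$ is unbounded and contains no line, since otherwise $Q$ is empty. Passing to the affine hull, we assume that $\Omega$ has interior points.

For $g\in Q$, the function $\langle g,\cdot\rangle$ has compact sublevel sets on $\Omega$. Fix a unit vector $a\in Q$, and translate $\Omega$ so that $0\in\Omega$ minimizes the *height* $h(x)=\langle a,x\rangle$. For $r\ge0$ put
$$\Omega_r=\{x\in\Omega:h(x)\le r\},\qquad S(g)=\operatorname*{argmin}_{u\in\Omega}\langle g,u\rangle .$$
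The compact sets $\Omega_r$ depend continuously on $r$, and $S(g)\subset M$ for $g\in Q$. For $z\in\Omega$ define
$$W_r(z)=\Big\{g\in Q:\ \langle g,z\rangle<\min_{u\in\Omega_r}\langle g,u\rangle\Big\},\qquad U_r=\bigcup_{z\in\Omega}W_r(z)=\{g\in Q:\ S(g)\cap\Omega_r=\emptyset\}.$$
Each $W_r(z)$ is open and convex. The sets $U_r$ are open cones and decrease with $r$.

A set is *Motzkin decomposable* if it is the sum of a compact convex set and a closed convex cone. The characterization in (i) below is known [7].

**Lemma 2.1.**

(i) $\Omega=M+K$ and $M\cap(\Omega_r+K)\subset\Omega_r$. The set $\Omega$ is Motzkin decomposable if and only if $M$ is bounded.

(ii) If $z\in\Omega\setminus(\Omega_r+K)$, then $W_r(z)\neq\emptyset$.

(iii) Let $r>0$ and $g\in U_r$, and let $p$ minimize $\langle g,\cdot\rangle$ on $\Omega_r$. Then $h(p)=r$ and $p\in S(g+\mu a)\subset M$ for some $\mu>0$.

**Proof.** (i) For $x\in\Omega$, a minimizer of $h$ on the compact set $\Omega\cap(x-K)$ lies in $M$. Hence $\Omega=M+K$. The inclusion follows from the definition of $M$. If $M\subset\Omega_r$, then $\Omega=\Omega_r+K$. Conversely, in any Motzkin decomposition the cone lies in $K$, so the compact part contains $M$.

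(ii) Strictly separating $z$ from the closed convex set $\Omega_r+K$ gives $g\in K^*$ with $\langle g,z\rangle<\min_{\Omega_r}\langle g,\cdot\rangle$. Add a small positive multiple of $a$ to $g$.

(iii) Since $h(0)<r$, there is a Lagrange multiplier $\mu\ge0$ with $p\in S(g+\mu a)$ and $\mu(h(p)-r)=0$. As $g\in U_r$, we have $\mu\ne0$. ∎

Fix a nondecreasing $C^\infty$ function $\zeta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $Z\ge1$ bound $|\zeta'|$ and $|\zeta''|$.

**Lemma 2.2.** Given $\mu_0,\mu_1,\ldots>0$, there is $\varphi\in C^\infty(\mathbb R)$ with $\varphi(0)=0$, $|\varphi''|\le1$, and $0<\varphi'\le\min\{\mu_j,1/2\}$ on $[j,j+1]$ for each $j\ge0$.

**Proof.** We may assume $1/(2Z)\ge\mu_0\ge\mu_1\ge\cdots$. Take $\varphi'(r)=\mu_j+(\mu_{j+1}-\mu_j)\zeta(r-j)$ on $[j,j+1]$, and $\varphi'=\mu_0$ on $(-\infty,0]$. ∎

The next lemma is a smooth form of Browder's selection argument [9].

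**Lemma 2.3.** Let $\mathcal C(r)\subset\mathbb R^l$, $r\ge0$, be nonempty convex sets such that $\{r:w\in\mathcal C(r)\}$ is open in $[0,\infty)$ for every $w$. Then some $C^\infty$ map $w:\mathbb R\to\mathbb R^l$ satisfies $w(r)\in\mathcal C(r)$ for all $r\ge0$.

**Proof.** Near each $r$ there is a constant selection. Combine these by a locally finite smooth partition of unity. ∎

A point $\bar x\in\Omega$ is a *Pareto optimal solution* if no $x\in\Omega$ satisfies $F(x)\le F(\bar x)$ componentwise with $F(x)\ne F(\bar x)$. It is a *local* one if this holds within a neighborhood of $\bar x$. It is *Pareto critical* if $\max_i\langle\nabla F_i(\bar x),u-\bar x\rangle\ge0$ for all $u\in\Omega$. A (local) minimizer of $\sum_iF_i$ is a (local) Pareto optimal solution, and local Pareto optimal solutions are Pareto critical.

## 3. The conditional gradient algorithm

The two hypotheses of [3] are as follows.

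**(A1)** $\nabla F_i(x)\in Q$ for all $x\in\Omega$ and $i\in\langle m\rangle$.

**(A2)** Every $\nabla F_i$ is Lipschitz continuous on $\Omega$ with constant $L>0$.

For $x\in\Omega$, the subproblem and its value are
$$\theta(x)=\min_{u\in\Omega}\max_{i\in\langle m\rangle}\langle\nabla F_i(x),u-x\rangle.\tag{2}$$
Thus $\theta\le0$, with equality exactly at the Pareto critical points. Under (A1) every solution of (2) lies in $M$, because replacing $u$ by $u-d$ with $d\in K\setminus\{0\}$ lowers all $m$ terms.

**CondG algorithm [3].**

- **Step 0.** Take $x^0\in\Omega$ and $k=0$.
- **Step 1.** Find a solution $p^k$ of (2) at $x=x^k$. Stop if $\theta(x^k)=0$.
- **Step 2.** Put
$$t_k=\min\Big\{1,\frac{|\theta(x^k)|}{L\|p^k-x^k\|^2}\Big\},\qquad x^{k+1}=x^k+t_k(p^k-x^k).$$
Increase $k$ by one and return to Step 1.

A *run* is a sequence produced by some choice of the points $p^k$. We use the following known facts.

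**Lemma 3.1** ([3, Propositions 3.1 and 3.2, Lemma 4.1, Theorem 4.1]). Assume (A1) and (A2).

(i) Problem (2) is solvable, and its solutions stay bounded when $x$ ranges over a bounded subset of $\Omega$.

(ii) $F_i(x^{k+1})\le F_i(x^k)-\frac12t_k|\theta(x^k)|$ for all $i$ and $k$.

(iii) The limit points of an infinite run are Pareto critical.

For convex objectives, (A1) makes the sublevel sets bounded, so limit points exist. Our question therefore concerns the nonconvex case.

## 4. Convergence analysis

We first construct divergent runs when $M$ is unbounded. The gradients will stay close to one vector $b\in K^*$, and there are two cases, according to whether $\langle b,\cdot\rangle$ attains its infimum on $\Omega$. The following lemma serves the case where it does. It shows that gradients arbitrarily near $b$ can place the solution of the subproblem at any prescribed large height.

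**Lemma 4.1.** Let $b\in\bigcap_{r\ge0}\operatorname{cl}U_r$, let $z\in S(b)$, and put $s(u)=\langle b,u-z\rangle$. Let $x\in\Omega$ with $s(x)>0$, and let $H>h(z)$ and $\eta>0$. Then there are $p\in\Omega$ and $v_1,\dots,v_m\in Q$ such that
$$h(p)=H,\qquad 0\le s(p)\le s(x),\qquad \|v_i-b\|\le\eta,\qquad \langle v_i,p-x\rangle=-s(x)\quad(i\in\langle m\rangle),$$
and $p$ minimizes $\max_i\langle v_i,u-x\rangle$ over $u\in\Omega$. If $m\ge2$, it is the only minimizer.

**Proof.** The concave function $g\mapsto\min_{\Omega_H}\langle g,\cdot\rangle$ is differentiable almost everywhere, and $U_H$ is open. So there are $g\in U_H$ arbitrarily near $b$ for which $\langle g,\cdot\rangle$ has a unique minimizer $p$ on $\Omega_H$. By Lemma 2.1(iii), $h(p)=H$ and $p\in S(g+\mu a)$ with $\mu>0$. From $\langle g+\mu a,p-z\rangle\le0$ we get
$$s(p)+\mu(H-h(z))\le\|g-b\|\operatorname{diam}\Omega_H .$$
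Both terms on the left are nonnegative, so $s(p)\to0$ and $\mu\to0$ as $g\to b$. For $\nu\in\{0,\mu,2\mu\}$ it follows that $\langle g+\nu a,x-p\rangle\to s(x)$. Hence, for $g$ near $b$, we have $s(p)\le s(x)$, and the vectors
$$v(\nu)=\frac{s(x)}{\langle g+\nu a,x-p\rangle}\,(g+\nu a)$$
lie in $Q$, are within $\eta$ of $b$, and satisfy $\langle v(\nu),p-x\rangle=-s(x)$.

If $m=1$, take $v_1=v(\mu)$. If $m\ge2$, take $v_1=v(0)$ and $v_2=\dots=v_m=v(2\mu)$, and suppose that $u\in\Omega$ satisfies $\max_i\langle v_i,u-x\rangle\le-s(x)$. Then
$$\langle g,u-p\rangle\le0,\qquad\langle g+2\mu a,u-p\rangle\le0 .$$
The average of these two numbers is nonnegative because $p\in S(g+\mu a)$. So both vanish, which gives $h(u)=H$ and $\langle g,u\rangle=\langle g,p\rangle$. Therefore $u=p$. ∎

**Proposition 4.1.** Suppose that $M$ is unbounded. Let $x^0\in\operatorname{int}\Omega$ and $L\ge1$. There is a $C^\infty$ map $f=(f_1,\dots,f_m)$ with
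$$\nabla f_i\in Q,\qquad\|\nabla f_i\|\le2,\qquad\|\nabla^2f_i\|\le1\quad\text{on }\Omega,\tag{3}$$
such that some run for $f$ from $x^0$ with constant $L$ is infinite and satisfies
$$h(x^k)\uparrow\infty,\qquad\sup_k\theta(x^k)<0,\qquad\sum_kt_k|\theta(x^k)|\le1,\qquad\langle\nabla f_i(x^k),p^k-x^k\rangle=\theta(x^k)\ \ \text{for all } i,k.\tag{4}$$
If $m\ge2$, this holds for every run from $x^0$.

**Proof.** *Case 1: $S(b)=\emptyset$ for some unit vector $b\in K^*$.*

For each integer $j\ge0$ there is $\mu_j>0$ such that
$$\max\{1,\langle b,x-p\rangle\}\le2^{-j-3}\,(h(p)-h(x))\quad\text{if } x\in\Omega_{j+1},\ 0<\mu\le\mu_j,\ p\in S(b+\mu a).\tag{5}$$
Indeed, $\langle b+2^{-j-4}a,\cdot\rangle$ is bounded below on $\Omega$, so the inequality holds for all $x\in\Omega_{j+1}$ once $h(p)$ is large. Moreover, the least height on $S(b+\mu a)$ tends to infinity as $\mu\downarrow0$. Otherwise a limit of such minimizers would belong to $S(b)$.

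Take $\varphi$ from Lemma 2.2 and put $f_i(x)=\langle b,x\rangle+\varphi(h(x))$ for all $i$. Then (3) holds, and $\|\nabla f_i\|\ge1/2$ on $\Omega$.

Consider any run and let $j=\lfloor h(x^k)\rfloor$. By (5), all solutions of (2) at $x^k$ are strictly higher than $x^k$. Hence $x^k$ is not one of them, and the run does not stop. Also
$$|\theta(x^k)|=\langle b+\varphi'(h(x^k))a,\,x^k-p^k\rangle\le\langle b,x^k-p^k\rangle .$$
Multiplying (5) by $t_k$ gives
$$\max\{t_k,\ t_k|\theta(x^k)|\}\le2^{-j-3}\,(h(x^{k+1})-h(x^k)).$$
Each step has length at most $|\theta(x^k)|/\|p^k-x^k\|\le1$. So the height increments belonging to one value of $j$ add up to at most $2$. Summing over $j$, we obtain $\sum_kt_k\le\frac12$ and $\sum_kt_k|\theta(x^k)|\le\frac12$.

Choose $\rho>0$ with $x^0+\rho\mathbb B\subset\Omega$. We have $x^k\in\pi_kx^0+(1-\pi_k)\Omega$, where $\pi_k=\prod_{l<k}(1-t_l)\ge\frac12$. Thus $x^k+\frac\rho2\mathbb B\subset\Omega$, and so $\theta(x^k)\le-\rho/4$. If the run were bounded, Lemma 3.1(i) would now give $\inf_kt_k>0$, a contradiction. This proves (4).

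*Case 2: $S(b)\neq\emptyset$ for every $b\in K^*$.*

As is customary for counterexamples to descent methods (see, e.g., [10]), we choose the iterates first and fit the objectives afterwards.

By Lemma 2.1(i) and (ii), every $U_j$ contains a unit vector. Let $b$ be a cluster point of these vectors. Then $b\in K^*$ and $b\in\operatorname{cl}U_r$ for all $r$. Take $z$ and $s$ as in Lemma 4.1. Since $x^0$ is an interior point, $s_0=s(x^0)>0$.

Let $C=\operatorname{diam}\Omega_1\ge1$. For $H\ge1$, convexity gives $\Omega_H\subset H\Omega_1$, so $\operatorname{diam}\Omega_H\le CH$. Fix an integer $N\ge1+\max\{2s_0,s_0^2,h(x^0),h(z)\}$ and set
$$H_k=2(N+k),\qquad\rho_k=\frac{s_0}{4LC^2H_k}\le1,\qquad\eta_k=\frac{\rho_k^2}{8ZCH_k}.$$

We construct points $x^k\in\Omega$ with
$$h(x^k)\le N+k,\qquad s_0/2\le s(x^k)\le s_0 .\tag{6}$$
Given $x^k$, apply Lemma 4.1 with $(x,H,\eta)=(x^k,H_k,\eta_k)$ to obtain $p^k$ and $v_1^k,\dots,v_m^k$. Put
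$$t_k=\frac{s(x^k)}{L\|p^k-x^k\|^2},\qquad x^{k+1}=x^k+t_k(p^k-x^k).$$
Since $N+k\le H_k-h(x^k)\le\|p^k-x^k\|\le CH_k$, we have
$$t_k\le\frac{s_0}{(N+k)^2},\qquad\rho_k\le h(x^{k+1})-h(x^k)\le1 .\tag{7}$$
In particular, $\sum_{l\le k}t_l\le s_0/(N-1)\le\frac12$. Also $(1-t_l)s(x^l)\le s(x^{l+1})\le s(x^l)$ for $l\le k$. Hence (6) holds for $k+1$. The series $\sum_k\rho_k$ diverges, so $h(x^k)\uparrow\infty$.

Now define
$$\ell_{ik}(x)=\langle v_i^{k+1}-v_i^k,x\rangle+2\eta_kCH_k,\qquad f_i(x)=\langle v_i^0,x\rangle+\sum_{k\ge0}\zeta\Big(\frac{h(x)-h(x^k)}{\rho_k}\Big)\ell_{ik}(x).$$
The sum is locally finite, so $f_i\in C^\infty(\mathbb R^n)$. Below the height of $x^0$, the function $f_i$ is linear with gradient $v_i^0$.

Let $x\in\Omega$ with $h(x^k)\le h(x)\le h(x^{k+1})$. Then $\|x\|\le CH_k$ and $\|v_i^{k+1}-v_i^k\|\le2\eta_k$, so $0\le\ell_{ik}(x)\le4\eta_kCH_k$. By (7), the cutoffs with index less than $k$ equal $1$ at $x$ and those with larger index equal $0$, all with vanishing derivatives. Evaluating $\zeta$ and $\zeta'$ at $(h(x)-h(x^k))/\rho_k$, we find
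$$\nabla f_i(x)=(1-\zeta)v_i^k+\zeta v_i^{k+1}+\frac{\zeta'\,\ell_{ik}(x)}{\rho_k}\,a\ \in Q .$$
Furthermore,
$$\|\nabla f_i(x)\|\le1+\eta_k+\frac{\rho_k}2\le2,\qquad\|\nabla^2f_i(x)\|\le\frac{4Z\eta_kCH_k}{\rho_k^2}+\frac{4Z\eta_k}{\rho_k}\le1 .$$
This proves (3).

Finally, $\nabla f_i(x^k)=v_i^k$. So $p^k$ solves (2), uniquely if $m\ge2$, and $\theta(x^k)=-s(x^k)\le-s_0/2$. Thus $\{x^k\}$ is a run, and $\sum_kt_k|\theta(x^k)|\le s_0^2/(N-1)\le1$. This proves (4). ∎

**Theorem 4.1.** For each $m\ge1$, the following are equivalent.

(a) $\Omega$ is Motzkin decomposable.

(b) For every $F$ satisfying (A1) and (A2), every infinite run has a limit point.

(c) For every $F$ satisfying (A1) and (A2), every infinite run has $\inf_k|\theta(x^k)|=0$.

If (a) holds, every such run is bounded, $\theta(x^k)\to0$, and
$$\min_{l<k}|\theta(x^l)|\le\max\Big\{\frac{2\Delta}k,\ D\sqrt{\frac{2L\Delta}k}\Big\}\qquad(k\ge1),\tag{8}$$
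where $D=\operatorname{diam}(M\cup\{x^0\})$ and $\Delta=\min_i\,(F_i(x^0)-\inf_\Omega F_i)$ are finite.

If (a) fails, then for every $x^0\in\operatorname{int}\Omega$ there is a bounded $C^\infty$ map $F$ satisfying (A1) and (A2) with these properties:

- each $F_i$ attains its minimum on $\Omega$, and (1) has a Pareto optimal solution;
- some run from $x^0$ has $\|x^k\|\to\infty$ and $\sup_k\theta(x^k)<0$, and every run from $x^0$ does so if $m\ge2$.

**Proof.** It suffices to prove the last two assertions.

Assume (a). Then $M$ is bounded. Since $\Omega=M+K$ and $F_i$ increases along $K$, each $F_i$ is bounded below on $\Omega$. All $p^k$ lie in $M$, so the run stays in $\operatorname{conv}(M\cup\{x^0\})$. As in the compact case [1, 11], Lemma 3.1(ii) yields
$$\sum_k\min\Big\{|\theta(x^k)|,\frac{\theta(x^k)^2}{LD^2}\Big\}\le2\Delta .$$
This gives $\theta(x^k)\to0$ and (8).

Assume that (a) fails. Fix $\chi\in C^\infty(\mathbb R)$ with $|\chi|\le4$, $\chi'>0$, bounded $\chi'$ and $\chi''$, and $\chi(t)=t$ for $|t|\le2$. Note that $h(x^0)>0$, and put
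$$L=\|\chi'\|_\infty+4\|\chi''\|_\infty+9Z/h(x^0)^2 .$$
Take $f$ from Proposition 4.1 for this $L$. With $\Lambda=9$, define
$$F_i(x)=\chi\big(f_i(x)-f_i(x^0)\big)+\Lambda\,\zeta\big(h(x)/h(x^0)\big).$$
By (3), $F$ satisfies (A1) and (A2). We have $F_i(0)\le4$, while $F_i\ge5$ on $\Omega$ outside the compact set $\Omega_{h(x^0)}$. So each $F_i$, as well as $\sum_iF_i$, attains its minimum on $\Omega$.

Along a run for $f$ satisfying (4), Taylor's formula gives
$$|f_i(x^{k+1})-f_i(x^k)|\le t_k|\theta(x^k)|+\tfrac12t_k^2\|p^k-x^k\|^2\le\tfrac32t_k|\theta(x^k)| .$$
Hence $|f_i(x^k)-f_i(x^0)|\le3/2$. Since also $h(x^k)\ge h(x^0)$, we get $\nabla F_i(x^k)=\nabla f_i(x^k)$. The run is therefore a run for $F$ with the same gaps. If all runs for $f$ from $x^0$ satisfy (4), induction on $k$ shows that $F$ has no other runs from $x^0$. ∎

**Remark 4.1.** The failure does not come from overestimating $L$. The least Lipschitz constant $\max_i\sup_\Omega\|\nabla^2F_i\|$ is continuous and unbounded in $\Lambda$. It thus equals $L$ for some $\Lambda\ge9$, and changing $\Lambda$ does not affect the run.

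**Remark 4.2.** Under (a), choose $r$ with $M\cup\{x^0\}\subset\Omega_r$. Every run on $\Omega$ from $x^0$ is then a run on the compact set $\Omega_r$. So (A1) guarantees limit points precisely when the method reduces to its compact version, on a set that does not depend on $F$.

## 5. Existence of Pareto critical points

Theorem 4.1 concerns the adaptive step size of [3]. We now turn to obstructions that no algorithm can avoid. A *path to infinity* in $M$ is a continuous map $\gamma:[0,\infty)\to M$ with $\|\gamma(t)\|\to\infty$.

Removing fixed or critical points along such a path is a classical idea in topology [12, 13]. Here the boundary of $\Omega$ may be nonsmooth, $M$ need not be closed, and the gradient must remain in $Q$, so a different construction is needed.

**Theorem 5.1.** For each $m\ge1$, the following are equivalent.

(a) For every $C^1$ map $F$ satisfying (A1), problem (1) has a local Pareto optimal solution.

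(b) For every bounded $C^\infty$ map $F$ satisfying (A1), problem (1) has a Pareto critical point.

(c) $M$ contains no path to infinity.

**Proof.** Clearly (a) implies (b). Consider the property

**(P)** there is a continuous $z:[0,\infty)\to\Omega$ with $z(r)\notin\Omega_r+K$ for all $r\ge0$.

We show that (P) holds if (c) or (a) fails, and that (P) makes both (c) and (b) fail. This proves the theorem.

*Step 1: if (c) fails, then (P) holds.* Let $\gamma$ be a path to infinity in $M$. Choose $0\le T_0<T_1<\cdots$ with $h(\gamma(t))>j+1$ for $t\ge T_j$, and let $T$ be the piecewise linear function with $T(j)=T_j$. Then $z=\gamma\circ T$ satisfies $h(z(r))>r$, and Lemma 2.1(i) gives (P).

*Step 2: if (a) fails, then (P) holds.* For some $F$ satisfying (A1), the function $f=\sum_iF_i$ has no local minimizer on $\Omega$. In this step all topological notions are relative to $\Omega$.

Let $O_j=\Omega\setminus(\Omega_j+K)$. Each component $V$ of this open set is open and path connected, and $\partial V\subset\Omega_j+K$. Call $V$ *good* if $\inf_Vf<\inf_{\partial V}f$. Since $f$ has no minimizer, it takes a value below $\min_{\Omega_0}f=\min_{\Omega_0+K}f$. Hence $O_0$ has a good component.

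Let $V$ be a good component of $O_j$, and put $E=\operatorname{cl}V\cap(\Omega_{j+1}+K)$. We claim that $\inf_Vf<\inf_Ef$. Suppose instead that
$$\inf_Ef\le\inf_Vf<\inf_{\partial V}f .$$
Take any $x\in E$ with $f(x)<\inf_{\partial V}f$, and write $x=y+d$ with $y\in\Omega_{j+1}$ and $d\in K$. On the segment $[y,x]$ we have $f\le f(x)$. The segment therefore misses $\partial V$, so $y\in V$. It follows that $\inf_Ef$ is attained on the compact set $\operatorname{cl}V\cap\Omega_{j+1}$. A point attaining it lies in $V$ and minimizes $f$ on this open set. This contradiction proves the claim.

Choose $x\in V$ with $f(x)<\inf_Ef$. Then $x\in O_{j+1}$. Its component $V'$ in $O_{j+1}$ lies in $V$, and $V'$ is good because $\partial V'\subset E$. We thus obtain components $V_j$ of $O_j$ with $V_0\supset V_1\supset\cdots$. Pick $z(j)\in V_{j+1}$, and for $r\in[j,j+1]$ join $z(j)$ to $z(j+1)$ inside $V_{j+1}$. This gives (P).

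*Step 3: (P) makes (c) fail.* Apply Lemma 2.3 to
$$\mathcal C(r)=\{(g,\delta):\ \delta>0,\ g+2\delta\mathbb B\subset W_r(z(r))\}.$$
These sets are convex, and they are nonempty by Lemma 2.1(ii). The openness condition follows from the continuity of $z(r)$ and $\Omega_r$ and the compactness of $\mathbb B$. With the resulting smooth functions $g(r)$ and $\delta(r)$, put
$$q_r(u)=\langle g(r),u\rangle+\delta(r)\sqrt{1+\|u\|^2}.$$
For $r\ge0$ this function is strictly convex, and
$$\nabla q_r(u)+\delta(r)\mathbb B\subset U_r\quad\text{for all }u.\tag{9}$$

Let $y(r)$ be the unique minimizer of $q_r$ on $\Omega_r$. It is continuous in $r$ by Berge's maximum theorem. It also minimizes $\langle\nabla q_r(y(r)),\cdot\rangle$ on $\Omega_r$. For $r>0$, (9) and Lemma 2.1(iii) give $h(y(r))=r$ and $y(r)\in M$. The same holds for $r=0$, since $\Omega_0=S(a)$. Thus $y$ is a path to infinity in $M$.

*Step 4: (P) makes (b) fail.* Write $\dot q_r=\partial q_r/\partial r$. Let $\mathcal C'(r)$ consist of the pairs $(\alpha,\beta)\in\mathbb R^2$ for which the function $\dot q_r+\beta q_r+\alpha$ is greater than $-\delta(r)$ on $\Omega_r$ and less than $\delta(r)$ at $y(r)$. These sets are convex and satisfy the openness condition of Lemma 2.3.

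They are also nonempty. On the compact subset of $\Omega_r$ where $\dot q_r\le\dot q_r(y(r))-\delta(r)$, the difference $q_r-q_r(y(r))$ is bounded below by a positive number. So we may take $\beta>0$ large, and then choose $\alpha$ to make the function vanish at $y(r)$.

Let $\alpha(r),\beta(r)$ be a smooth selection, and define
$$B(r)=\exp\int_0^r\beta,\qquad A(r)=\int_0^r\alpha B,\qquad f(u)=B(h(u))\,q_{h(u)}(u)+A(h(u)).$$
For $u\in\Omega$ and $r=h(u)$,
$$\nabla f(u)=B(r)\big(\nabla q_r(u)+\nu(u)a\big),\qquad\nu(u)=\dot q_r(u)+\beta(r)q_r(u)+\alpha(r)>-\delta(r).$$
By (9), $\nabla f(u)\in Q$.

Suppose that $u$ is critical for $f$, that is, $u\in S(\nabla f(u))$. Since $h(y(r))=h(u)$, this gives $\langle\nabla q_r(u),y(r)-u\rangle\ge0$. By convexity $q_r(y(r))\ge q_r(u)$, so $u=y(r)$. But then $|\nu(u)|<\delta(r)$, and (9) yields $\nabla f(u)\in U_r$. This contradicts $u\in S(\nabla f(u))\cap\Omega_r$.

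Hence $F_1=\dots=F_m=\arctan f$ satisfies (A1) and has no Pareto critical point. ∎

Even without critical points, one may hope to meet a tolerance $|\theta(x)|\le\varepsilon$. Following Dörfler and Löhne [14], call $\Omega$ *approximately Motzkin decomposable* if for every $\delta>0$ there is $r$ with $\Omega\subset\Omega_r+K+\delta\mathbb B$.

**Theorem 5.2.**

(i) Let $\Omega$ be approximately Motzkin decomposable. If $F$ satisfies (A1) and some $F_i$ is bounded below on $\Omega$, then $\sup_\Omega\theta=0$.

(ii) If $\inf_\Omega\langle b,\cdot\rangle=-\infty$ for some $b\in K^*$, there is a bounded $C^\infty$ map $F$ satisfying (A1) and (A2) with $\theta\le-1$ on all of $\Omega$.

(iii) If $K$ is polyhedral, exactly one of these two hypotheses on $\Omega$ holds.

**Proof.** (i) Let $f=F_i$ be bounded below, let $x^0+\rho\mathbb B\subset\Omega$ with $\rho>0$, and let $\varepsilon>0$. Put $\tau_0=\exp\big(-(f(x^0)-\inf_\Omega f)/\varepsilon\big)$. Choose $r$ with
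$$x^0+\rho\mathbb B\subset\Omega_r,\qquad\Omega\subset\Omega_r+K+\tau_0\rho\mathbb B .$$
Minimize $f(\tau x^0+(1-\tau)u)-\varepsilon\log\tau$ over $(u,\tau)\in\Omega_r\times(0,1]$. Comparison with $\tau=1$ shows that a minimizer exists and has $\tau\ge\tau_0$. Let $x=\tau x^0+(1-\tau)u$ and $g=\nabla f(x)$.

If $\tau<1$, then $u$ minimizes $\langle g,\cdot\rangle$ on $\Omega_r$. If $\tau=1$, then $u$ is arbitrary, and we choose it to have this property. Hence $\kappa=\langle g,x^0-u\rangle\ge\rho\|g\|$. Optimality in $\tau$ gives $\kappa\le\varepsilon/\tau$. As $g\in K^*$, every $w\in\Omega$ satisfies
$$\langle g,x-w\rangle\le\langle g,x-u\rangle+\tau_0\rho\|g\|\le(\tau+\tau_0)\kappa\le2\varepsilon .$$
Thus $\theta(x)\ge-2\varepsilon$.

(ii) Let $R_j=j+1+\max_{\Omega_{j+1}}|\langle b,\cdot\rangle|$. Choose $w^j\in\Omega$ with $\langle b,x-w^j\rangle\ge2+R_j^2$ for all $x\in\Omega_{j+1}$, and $\mu_j>0$ with $\mu_jh(w^j)\le1$. With $\varphi$ from Lemma 2.2, put $f=\langle b,\cdot\rangle+\varphi\circ h$ and $F_i=\arctan f$ for all $i$. Then (A1) and (A2) hold.

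If $x\in\Omega$ and $j\le h(x)\le j+1$, then $|f(x)|\le R_j$ and $\langle\nabla f(x),x-w^j\rangle\ge1+R_j^2$. Therefore $\langle\nabla F_i(x),w^j-x\rangle\le-1$ for all $i$.

(iii) The hypotheses exclude each other by (i) and (ii). That one of them holds is a consequence of [14]; we include the short argument. If the second fails, the upper semicontinuous concave function $g\mapsto\inf_\Omega\langle g,\cdot\rangle$ is finite on the polyhedral cone $K^*$. Such a function is continuous on $K^*$ [15, Theorems 10.2 and 20.5]. By Dini's theorem, $\min_{\Omega_r}\langle g,\cdot\rangle$ decreases to it uniformly on the unit vectors of $K^*$. Once the difference is at most $\delta$, separation gives $\Omega\subset\Omega_r+K+\delta\mathbb B$. ∎

For nonpolyhedral $K$, we do not decide the regions that satisfy neither hypothesis.

## 6. Examples

Both test problems in [3] have polyhedral regions, so they fall on the convergent side of Theorem 4.1. The four regions below fall on the other side.

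**Example 6.1.** Let $\Omega=\{x\in\mathbb R^2:x_2\ge x_1^2\}$. Theorem 5.2(ii) applies with $b=(1,0)$. Divergence also occurs for the elementary objectives
$$F_i(x)=\tfrac12(x_1-i)^2-e^{-x_2},\qquad i=1,2 .$$
They satisfy (A1) and (A2) with $L=1$. Each attains its minimum, since $F_i(x)>F_i(i,i^2)$ when $x_2>i^2$.

On the strip $0\le x_1\le\frac12$, $x_2\ge6$, the unique solution of (2) is $(\xi,\xi^2)$, where
$$\xi=\tfrac12(1-x_1)e^{x_2}\ge\tfrac14e^{x_2}>100,\qquad|\theta(x)|=(1-x_1)(\tfrac\xi2-x_1)+x_2e^{-x_2}\in[\tfrac\xi8,\xi].$$
Since $\xi^2-x_2\ge\xi^2/2$, a step from $x$ has length at most $2/\xi<1/50$. Both coordinates increase, and the first increment is at most $8e^{-x_2}$ times the second.

Starting from $(0,6)$, induction therefore gives $x_1^k\le9\int_6^\infty e^{-y}\,dy<0.03$. The strip contains no critical point, so Lemma 3.1(iii) forces $x_2^k\to\infty$. Consequently $\theta(x^k)\to-\infty$.

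**Example 6.2.** Let $\Omega=\{x\in\mathbb R^2_+:x_1x_2\ge1\}$, one of the regions proposed in [2]. Here $K=\mathbb R^2_+$ and $M$ is the boundary hyperbola. By Theorem 5.2, objectives that satisfy (A1) and are bounded below always have points of arbitrarily small gap. By Theorem 4.1 the algorithm may never find such points, and by Theorem 5.1 exact critical points need not exist.

**Example 6.3.** Let $\ell_1,\ell_2,\dots$ be affine functions on the unit disc, each with maximum $1$, such that the sets $\{\ell_j>0\}$ are pairwise disjoint in the disc. Put
$$\Omega=\Big\{(w,y)\in\mathbb R^2\times\mathbb R:\ \|w\|\le1,\ y\ge\sum_jj\max\{0,\ell_j(w)\}\Big\}.$$
Then $K$ is the vertical ray, and $M$ is the graph of the sum, which is unbounded. A path in $M$ along which $y>0$ stays over a single set $\{\ell_j>0\}$, so it is bounded. Thus every problem satisfying (A1) has a local Pareto optimal solution, although the algorithm can diverge. This region belongs to Case 2 of Proposition 4.1.

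**Example 6.4.** Assumption (A2) cannot be added to Theorem 5.1(b). Let
$$\Omega=\{(u,v,y):\ u^2\le vy,\ |u|^{5/2}\le v\le1,\ y\ge0\}.$$
The points $(t^{-2},t^{-5},t)$, $t\ge1$, form a path to infinity in $M$. On the other hand, every point of $M$ with $y>0$ has $|u|\le y^{-2}$ and $v\le y^{-5}$.

Let $F$ satisfy (A1) and (A2), and put $f=\sum_iF_i$. Its gradient grows at most linearly. So for points of $M$ with $y$ large,
$$f(u,v,y)\ge f(0,0,y)-O(1/y)\ge f(0,0,1)-O(1/y)>f(0).$$
Since $\Omega=M+K$, the function $f$ attains its minimum. On this region, then, every problem meeting the hypotheses of [3] has a Pareto optimal solution. By Theorem 4.1, the algorithm nevertheless diverges on some of these problems.
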